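\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}

\title{\LARGE \bf
A Short Proof of the Br\"andle--Allg\"ower Parameterization\\ for Instantaneous Noise
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Robust estimator synthesis from data calls for uncertainty sets given by a quadratic matrix inequality in the unknown parameter.
For a noisy sample whose regressor has full column rank, Br\"andle and Allg\"ower constructed such a set, which encloses all consistent parameters within a suitably bounded prior.
We give a short proof of their main theorem, in which the triangle inequality and the Cauchy--Schwarz inequality in the plane replace a matrix completion of squares and a singular value argument.
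The same estimate yields their convergence statement, both as an iterated pointwise limit and as a joint Painlev\'e--Kuratowski limit.
An example shows that joint pointwise convergence can fail.
\end{abstract}

\section{Introduction}
Noisy data rarely determine a unique model.
Set-membership methods therefore keep every parameter $\theta$ that explains the measurements $X$ and $Y$ through
\begin{equation}
	Y = \theta X + W \label{eq:model}
\end{equation}
with an admissible disturbance $W$.
In the data-informativity framework, these parameters are described by a quadratic matrix inequality (QMI) in $\theta^\top$, which suits state-feedback design \cite{Waarde2022}.
Estimator design instead calls for a QMI in $\theta$.
For regressors with full row rank, one is derived in \cite{Braendle2024}.

If the noise is bounded sample by sample, each regressor is typically a tall matrix, and part of $\theta$ is left unconstrained.
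Br\"andle and Allg\"ower \cite[Theorem~1]{Braendle2025} handle this case by bounding that part with a prior and slightly enlarging the noise bound.
Their proof, the only one we are aware of, completes a matrix-weighted square and then estimates a remainder of degree four in $\theta$.

A related problem is to enclose a sum of ellipsoids in one ellipsoid.
Its classical solution adds the support functions and bounds the square of the sum by a weighted sum of squares \cite{Schweppe1973,Kurzhanski1997,Durieu2001}.
For matrix ellipsoids with positive definite weights, Kaminaga and Sasahara obtain corresponding enclosures from the S-procedure and Schur complements \cite{Kaminaga2026a,Kaminaga2026b}.

In this note, we use the classical argument to prove all three parts of \cite[Theorem~1]{Braendle2025} with no additional hypothesis.
The key observation is that the two conditions of the theorem specify two scalar weights whose sum is one.
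A three-line estimate then gives the enclosure, and other weights in the same estimate give the convergence.
Since the notion of set limit is left implicit in \cite{Braendle2025}, we prove both the iterated pointwise limit established there and a joint Painlev\'e--Kuratowski limit.
We close with a comparison of the proofs and an example.

\emph{Notation}:
The symbols $\succ$ and $\succeq$ refer to the definite and semidefinite order of symmetric matrices.
The extreme singular values of $A$ are $\sigma_{\min}(A)$ and $\sigma_{\max}(A)$, and $A^\dagger$ is its Moore--Penrose inverse.
For $P\succeq0$, we use the seminorm $\|x\|_P=\sqrt{x^\top Px}$.
Thus, for $P,S\succeq 0$, the inequality $A^\top PA\preceq S$ means that $\|Av\|_P\leq\|v\|_S$ for all $v$.

\section{Set-membership estimation}
Let $X\in\mathbb{R}^{n\times m}$ and $Y\in\mathbb{R}^{p\times m}$ be a sample of \eqref{eq:model}.
The disturbance obeys $W^\top QW\preceq R$ for given $0\preceq Q\in\mathbb{R}^{p\times p}$ and $0\preceq R\in\mathbb{R}^{m\times m}$, so the consistent parameters form the set
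\begin{equation*}
	\Sigma=\{\theta\in\mathbb{R}^{p\times n}\mid(\theta X-Y)^\top Q(\theta X-Y)\preceq R\}.
\end{equation*}
Prior knowledge is represented by a set $\Sigma_0\subseteq\mathbb{R}^{p\times n}$.
In \cite{Braendle2025}, this set contains the true parameter and is defined by finitely many QMIs.
Here, it may be arbitrary.

\subsection{Single Data Point}
We first recall the construction of \cite{Braendle2025}, with all block matrices multiplied out.
Let $X$ have full column rank, fix any $\bar\theta\in\mathbb{R}^{p\times n}$, and put
\begin{equation*}
	G=X^\dagger,\qquad G_0=I-XG,\qquad \hat\theta=YG+\bar\theta G_0.
\end{equation*}
For $0\prec\hat R\in\mathbb{R}^{m\times m}$ and $0\preceq\hat Q\in\mathbb{R}^{n\times n}$, define
\begin{align*}
	M&=G^\top(R+\hat R)G+G_0^\top\hat QG_0,\\
	\hat\Sigma&=\{\theta\in\mathbb{R}^{p\times n}\mid(\theta-\hat\theta)^\top Q(\theta-\hat\theta)\preceq M\}.
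\end{align*}
With everything except $\hat R$ and $\hat Q$ held fixed, we consider two meanings of $\hat\Sigma\to\Sigma$.
\begin{enumerate}[a)]
	\item \emph{Iterated pointwise limit.}
	Each $\theta\notin\Sigma$ lies outside $\hat\Sigma$ for all $\hat Q$ once $\sigma_{\max}(\hat R)$ is small enough.
	For every fixed $\hat R$, each $\theta\in\Sigma$ lies in $\hat\Sigma$ once $\sigma_{\min}(\hat Q)$ is large enough.
	\item \emph{Joint Painlev\'e--Kuratowski limit} \cite[Chapter~4]{Rockafellar1998}.
	Along every sequence with $\sigma_{\max}(\hat R)\to0$ and $\sigma_{\min}(\hat Q)\to\infty$, each $\theta\notin\Sigma$ has a neighborhood that is eventually disjoint from $\hat\Sigma$, and the distance from each $\theta\in\Sigma$ to $\hat\Sigma$ tends to zero.
\end{enumerate}
The proof in \cite{Braendle2025} establishes a).
The following statement therefore contains \cite[Theorem~1]{Braendle2025}, whose second part is written here in contrapositive form.

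\begin{theorem}\label{thm:main}
	Let $X$ have full column rank, and let $Q,R,\hat Q\succeq0$ and $\hat R\succ0$.
	\begin{enumerate}[i)]
		\item Suppose that, for some $\gamma\in\mathbb{R}$,
		\begin{equation}
			R\preceq\gamma^2\hat R \label{eq:condR}
		\end{equation}
		and every $\theta\in\Sigma_0$ satisfies
		\begin{equation}
			(1+\gamma^2)G_0^\top(\theta-\bar\theta)^\top Q(\theta-\bar\theta)G_0\preceq G_0^\top\hat QG_0. \label{eq:condQ}
		\end{equation}
		Then $\Sigma\cap\Sigma_0\subseteq\hat\Sigma$.
		\item Every $\theta\in\hat\Sigma$ satisfies
		\begin{equation*}
			(\theta X-Y)^\top Q(\theta X-Y)\preceq R+\hat R.
		\end{equation*}
		\item As $\sigma_{\min}(\hat Q)\to\infty$ and $\sigma_{\max}(\hat R)\to0$, we have $\hat\Sigma\to\Sigma$ in both senses a) and b).
	\end{enumerate}
\end{theorem}
\begin{proof}
	Since $XG+G_0=I$, every $\theta$ satisfies
	\begin{equation}
		\theta-\hat\theta=(\theta X-Y)G+(\theta-\bar\theta)G_0. \label{eq:split}
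	\end{equation}
	Let $\theta\in\Sigma$, and let $\alpha,\beta\geq0$ be weights with
	\begin{equation*}
		R\preceq\alpha(R+\hat R),\qquad
		\|(\theta-\bar\theta)G_0v\|_Q^2\leq\beta\|G_0v\|_{\hat Q}^2
	\end{equation*}
	for all $v\in\mathbb{R}^n$.
	Then
	\begin{equation}\label{eq:key}
		\begin{aligned}
			\|(\theta-\hat\theta)v\|_Q
			&\leq\|Gv\|_R+\|(\theta-\bar\theta)G_0v\|_Q\\
			&\leq\sqrt{\alpha}\,\|Gv\|_{R+\hat R}+\sqrt{\beta}\,\|G_0v\|_{\hat Q}\\
			&\leq\sqrt{\alpha+\beta}\,\|v\|_M.
		\end{aligned}
	\end{equation}
	The first line is the triangle inequality for \eqref{eq:split} combined with $\theta\in\Sigma$, and the last is the Cauchy--Schwarz inequality in $\mathbb{R}^2$.

	i) Let $\theta\in\Sigma\cap\Sigma_0$.
	Adding $\gamma^2R$ to both sides of \eqref{eq:condR} shows that we may take $\alpha=\gamma^2/(1+\gamma^2)$.
	By \eqref{eq:condQ}, we may take $\beta=1/(1+\gamma^2)$.
	As $\alpha+\beta=1$, \eqref{eq:key} says that $\theta\in\hat\Sigma$.

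	ii) From $GX=I$ and $G_0X=0$, we get $(\theta-\hat\theta)X=\theta X-Y$ and $X^\top MX=R+\hat R$.
	The claim is thus the inequality defining $\hat\Sigma$, restricted to the vectors $v=Xu$.

	iii) If $\theta\notin\Sigma$, then $R-(\theta X-Y)^\top Q(\theta X-Y)$ has a negative eigenvalue.
	This remains true after adding a small $\hat R$ and slightly perturbing $\theta$.
	By ii), a fixed neighborhood of $\theta$ misses $\hat\Sigma$ for all small $\hat R$ and all $\hat Q$, as a) and b) require.

	If $\theta\in\Sigma$, we may take
	\begin{equation*}
		\beta=\sigma_{\max}(Q)\,\sigma_{\max}(\theta-\bar\theta)^2/\sigma_{\min}(\hat Q),
	\end{equation*}
	which tends to zero.
	A fixed $\hat R\succ0$ satisfies \eqref{eq:condR} for some $\gamma$ and hence allows a fixed $\alpha<1$.
	Eventually $\alpha+\beta\leq1$, so $\theta\in\hat\Sigma$ by \eqref{eq:key}, which proves a).
	Every $\hat R$ allows $\alpha=1$, so \eqref{eq:key} places $\hat\theta+(\theta-\hat\theta)/\sqrt{1+\beta}$ in $\hat\Sigma$.
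	This point tends to $\theta$, which proves b).
\end{proof}

The weights explain the trade-off between $\hat R$ and $\hat Q$.
The noise uses the share $\alpha$ of the bound $M$, and the prior uses the share $\beta$.
For $R\neq0$, shrinking $\hat R$ pushes $\alpha$ towards one, and $\hat Q$ has to grow until $\beta$ fits into the remainder.

The proof uses $G$ only through $GX=I$, so any left inverse of $X$ will do.
Moreover, definiteness of $\hat R$ is needed only for the limit a).
In particular, i) and ii) remain valid for $\hat R=\gamma^{-2}R$, the smallest choice permitted by \eqref{eq:condR} for $\gamma\neq0$, even if $R$ is singular.

\subsection{Comparison with Earlier Proofs}
The decomposition $v=XGv+G_0v$ behind \eqref{eq:split} is taken from \cite{Braendle2025}, as are the argument for ii) and its use to exclude $\theta\notin\Sigma$.
The difference lies in the inclusion, which is the main step of both i) and iii).
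In \cite{Braendle2025}, the quadratic form is expanded, and its cross term is absorbed into a square built from $\hat R^{1/2}$ and $\hat R^{-1/2}$.
With $\Delta=\theta-\hat\theta$, this leaves the quartic remainder
\begin{equation*}
	v^\top G_0^\top\Delta^\top Q\Delta X\hat R^{-1}X^\top\Delta^\top Q\Delta G_0v,
\end{equation*}
which is then bounded through a congruence transformation and the identity $\sigma_{\max}(A^\top A)=\sigma_{\max}(AA^\top)$.
In \eqref{eq:key}, the two summands are bounded before anything is squared.
No cross term arises, and none of these steps is needed.

The technique in \eqref{eq:key} is the one used for sums of ellipsoids in \cite{Schweppe1973,Kurzhanski1997,Durieu2001}, and we claim no novelty for it.
Indeed, \eqref{eq:split} places $(\Sigma\cap\Sigma_0)-\hat\theta$ in a sum of linear images of two possibly degenerate matrix ellipsoids.
Once this is observed, the case $Q,R,\hat Q\succ0$ and $m<n$ of i) can also be deduced from \cite[Theorem~6]{Kaminaga2026a}, with multipliers $1+\gamma^{-2}$ and $1+\gamma^2$.
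That route relies on an S-procedure argument and two Schur complements, whereas \eqref{eq:key} is self-contained and covers singular weights and $\gamma=0$ without a case distinction.

\section{Example}
We now show that the constant in i) is sharp and that the notion of limit in iii) matters.
Take $X=[1\;\,0]^\top$, $Y=0$, $\bar\theta=0$, $Q=R=1$, $\hat R=r>0$, and $\hat Q=qI$ with $q>0$.
Then $\Sigma$ is the strip $|\theta_1|\leq1$, and $\hat\Sigma$ is the ellipse
\begin{equation*}
	\frac{\theta_1^2}{1+r}+\frac{\theta_2^2}{q}\leq1.
\end{equation*}
The point $\theta^*=[1\;\,1]\in\Sigma$ therefore satisfies
\begin{equation}
	\theta^*\in\hat\Sigma\iff q\geq1+1/r. \label{eq:example}
\end{equation}

First, let $\Sigma_0=\{\theta^*\}$ and $\gamma^2=1/r$.
Then \eqref{eq:condR} holds, and \eqref{eq:condQ} reads $q\geq1+\gamma^2$.
By \eqref{eq:example}, statement i) would fail with any smaller factor in place of $1+\gamma^2$.

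Second, let $\Sigma_0=\{\theta\mid\theta^\top\theta\preceq\tfrac12I\}$, and take $r=1/k$ and $q=\gamma^2=k$ for $k=1,2,\ldots$\,.
Condition \eqref{eq:condR} holds with equality, and \eqref{eq:condQ} holds because $(1+k)/2\leq k$.
Although $r\to0$ and $q\to\infty$, \eqref{eq:example} shows that $\theta^*$ never belongs to $\hat\Sigma$.
Thus, even under \eqref{eq:condR} and \eqref{eq:condQ}, statement iii) cannot be read as eventual membership along every joint sequence.

\section{Conclusion}
We derived the main theorem of \cite{Braendle2025}, which concerns a sample with a regressor of full column rank, from one identity and one three-line estimate.
Its two hypotheses amount to weights that sum to one.
Varying these weights gives the iterated pointwise limit and the joint Painlev\'e--Kuratowski limit of the enclosing sets.

\end{document}
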